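# The critical level for strongly consistent variable selection via multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bunea, Wegkamp and Auguste (2006) showed that Bonferroni and false discovery rate (FDR) thresholding of the full-model $p$-values gives consistent variable selection in linear regression with a growing number $p$ of predictors. We ask whether the selection is almost surely correct from some point on, when observations and predictors are added to one data set. We use their conditions on the design and the errors, a growth condition on the column norms and a minimum signal condition. Suppose that the variance inflation factors are asymptotically at most $v>1$, and that the smallest eigenvalue of the normalized Gram matrix is at least $p^{-\kappa}$, $0<\kappa\le1$. We show that the Bonferroni method at level $q=p^{-\gamma}$ is strongly consistent for all such designs if and only if
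$$\gamma>\gamma^*=\kappa-\frac{(\sqrt\kappa-\sqrt{v-1})_+^2}{v}.$$
For the FDR method with at most $p^s$ relevant variables, $s<1$, the critical exponent is $\gamma^*+s$. With no restriction on collinearity the result holds with $\gamma^*=1$. The worst-case almost sure size of the largest null squared $t$-statistic is then $4\log p$, twice the usual $2\log p$.

*Keywords:* Bonferroni correction; False discovery rate; Strong consistency; Variance inflation factor

## 1. Introduction

Multiple testing offers an inexpensive way to select variables: one fits the full model and keeps the predictors whose $p$-values survive a correction for multiplicity. Bunea, Wegkamp and Auguste (2006), henceforth BWA, proved that this is consistent for the Bonferroni correction and for the FDR procedure of Benjamini and Hochberg (1995) and Benjamini and Yekutieli (2001). They let the number of predictors grow with the sample size, and suggested a control level $q$ of order $1/p$.

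Their theorem concerns one sample size at a time. In this paper we follow a single data set as it acquires both rows and columns, and ask whether the procedures eventually stop making mistakes. Let $(x_{ij})_{i,j\ge1}$ be a deterministic array. Let $p=p_n\to\infty$ with $p_{n+1}-p_n\in\{0,1\}$, and let $\boldsymbol X$ consist of the first $n$ rows and $p_n$ columns of the array. At stage $n$ we observe
$$\boldsymbol Y=\boldsymbol X\boldsymbol\beta+(\varepsilon_1,\dots,\varepsilon_n)^{\mathrm T},\qquad I_0=\{j:\beta_j\ne0\},\qquad p_0=|I_0|. \tag{1.1}$$
Here $\boldsymbol\varepsilon=(\varepsilon_i)_{i\ge1}$ is one sequence of independent, identically distributed errors with
$$\mathbb E\varepsilon_i=0,\qquad \mathbb E\varepsilon_i^2=\sigma^2>0,\qquad \mathbb E|\varepsilon_i|^{4+\delta}<\infty\quad\text{for some }\delta>0. \tag{1.2}$$
The basic case is a fixed $\boldsymbol\beta$ with finite support, but $\boldsymbol\beta$ may depend on $n$. An estimator $\widehat I$ is *strongly consistent* if, almost surely, $\widehat I=I_0$ for all large $n$.

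For fixed $p$, strong consistency is governed by the law of the iterated logarithm. We refer to Hannan and Quinn (1979) for autoregressions, and to Lai and Wei (1982), Rao and Wu (1989) and Suzuki (2010) for regression. Pötscher (1983) and Nishii et al. (1988) treat selection by tests. In high dimensions, Bai et al. (2018, 2023) proved strong consistency of full-model tests when the numbers of responses and of predictors are both proportional to $n$, a regime that excludes a single response. Gao and Stoev (2020) found sharp boundaries for support recovery by thresholding under dependence, with convergence in probability. For (1.1) with normal errors, the Borel–Cantelli lemma gives a sufficient condition of the form $\sum_nq_n<\infty$, which asks for a level far below $1/p$. To our knowledge the critical level has not been determined.

The answer depends on an effect that is absent for fixed $p$. A new predictor can shift the estimates of all old coefficients, and later observations can remove the variance that it added. Each arrival may thus give every irrelevant variable a new chance of being selected, so that in effect $p^2$ tests are carried out. Under conditions (A1)–(A4) below, we determine the worst-case size of this effect in terms of two standard measures of collinearity. The upper bound holds for all errors satisfying (1.2), and it is attained with normal errors. In particular, the Bonferroni method with $q=1/p$ can fail infinitely often in a design whose variance inflation factors never exceed 2. With $q=p^{-1-\xi}$, $\xi>0$, it almost surely makes only finitely many false selections in every design satisfying (A1)–(A4).

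Section 2 describes the procedures and proves strong consistency. Section 3 constructs the least favourable designs and compares testing with penalized least squares. The intermediate results are proved in the Appendix.

## 2. Strongly consistent selection via thresholding $p$-values

Assume that $\boldsymbol X$ has full column rank for large $n$, and denote its columns by $x_j$. Write $(m_{ij})=(\boldsymbol X^{\mathrm T}\boldsymbol X)^{-1}$, let $H=(h_{ij})$ be the projection onto the span of $\boldsymbol X$, and let $S^2=\mathrm{RSS}/(n-p)$. The least squares estimates $\widehat\beta_j$ give
$$t_j=\frac{\widehat\beta_j}{S\sqrt{m_{jj}}},\qquad \pi_j=2\{1-\Phi(|t_j|)\}.$$
The two procedures are as follows.

- The Bonferroni method selects $\{j:\pi_j\le q/p\}$.
- The FDR method selects the variables with the $k$ smallest $p$-values, where $k$ is the largest $i$ with $\pi_{(i)}\le i\bar q/p$, and $\bar q=q/\sum_{l\le p}l^{-1}$. It selects nothing if there is no such $i$.

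We take $q=q_0p^{-\gamma}$ with constants $q_0,\gamma>0$, and use the following signal condition.

$(B_\gamma)$ For large $n$ and all $j\in I_0$, $\ \beta_j^2\ge8(1+\gamma)\sigma^2m_{jj}\log p$.

Let $T_{(1)}\ge\dots\ge T_{(p)}$ be the ordered values of $|\widehat\beta_j-\beta_j|/(S\sqrt{m_{jj}})$. They do not depend on $\boldsymbol\beta$, and they control both procedures.

**Lemma 2.1.** *Let $0\le\gamma_0<\gamma$ and assume $(B_\gamma)$. Suppose that, almost surely, $S\to\sigma$ and*
$$\limsup_{n\to\infty}\ \max_{i\le p}\ \frac{T_{(i)}^2-2\log(p/i)}{2\log p}\le\gamma_0. \tag{2.1}$$
*Then the Bonferroni method is strongly consistent. So is the FDR method, if $p_0+1=O(p^s)$ for some $s<\gamma-\gamma_0$.*

**Proof.** For $j\in I_0$, condition $(B_\gamma)$ and (2.1) with $i=1$ give
$$|t_j|\ge\{2\sqrt{1+\gamma}-\sqrt{1+\gamma_0}-o(1)\}\sqrt{2\log p}.$$
Hence, for some $\xi>0$, eventually $\pi_j\le p^{-1-\gamma-\xi}\le\bar q/p$ for all $j\in I_0$. Both methods then select all of $I_0$.

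By (2.1) and the normal tail estimate, the $i$th smallest $p$-value outside $I_0$ is at least $(i/p)p^{-\gamma_0-o(1)}$, uniformly in $i$. Taking $i=1$ excludes false Bonferroni selections. If the FDR method makes $i\ge1$ false selections, that same $p$-value is at most $(p_0+i)\bar q/p\le(i/p)(p_0+1)q$. This is impossible for large $n$. □

We impose the following conditions for large $n$.

(A1) $p\le\sqrt n/\log n$.

(A2) $m=\max_jm_{jj}\le1/\log n$.

(A3) $p^2r\to0$, where $r=\max_ih_{ii}$.

(A4) $\log\log\max_j\|x_j\|^2=o(\log p)$.

**Remark 2.2.** Conditions (A1)–(A3) are those of BWA. Condition (A4) makes the iterated logarithm term negligible in comparison with $\log p$. It holds, for instance, if the entries are bounded and $p\ge n^\alpha$ for some $\alpha>0$. We do not treat slower regimes such as $p\asymp\log n$ with $\|x_j\|^2\asymp n$.

Let $v_n=\max_jm_{jj}\|x_j\|^2$ be the largest (uncentred) variance inflation factor. Let $\lambda_n$ be the smallest eigenvalue of the Gram matrix of the vectors $x_j/\|x_j\|$. For $1\le v\le\infty$ and $0\le\kappa\le1$, denote by $\mathscr D(v,\kappa)$ the class of designs satisfying (A1)–(A4) and
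$$\limsup_n v_n\le v,\qquad\text{and, if }\kappa<1,\qquad\lambda_n\ge p^{-\kappa-o(1)}.$$
Thus $\mathscr D(\infty,1)$ contains every design satisfying (A1)–(A4). For $a>0$ define
$$\Gamma(a)=\kappa-\frac{\big(\sqrt\kappa-\sqrt{a(v-1)}\big)_+^2}{v},\qquad\gamma^*=\Gamma(1),$$
with $\Gamma\equiv\kappa$ if $v=\infty$. The function $\Gamma$ is continuous and nondecreasing.

**Remark 2.3.** We have $\gamma^*=0$ if $v=1$ or $\kappa=0$, and $\gamma^*=\kappa$ if $v\ge1+\kappa$. For $\kappa=1$ and $v\le2$, the exponent is $2\sqrt{v-1}/v$. It is already about $0.57$ at $v=1.1$. The two regimes arise from the same optimization as the ground state of the two-level generalized random energy model of Derrida (1985).

In the proofs we take $\sigma=1$ and regard vectors in $\mathbb R^n$ as sequences padded with zeros. For $j\le p_n$ define the unit vectors
$$u_j(n)=\frac{\boldsymbol X(\boldsymbol X^{\mathrm T}\boldsymbol X)^{-1}e_j}{\sqrt{m_{jj}}},\qquad w_j(n)=\frac{x_j}{\|x_j\|}.$$
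Then
$$\frac{\widehat\beta_j-\beta_j}{\sqrt{m_{jj}}}=\langle u_j(n),\boldsymbol\varepsilon\rangle,\qquad\langle u_j(n),w_j(n)\rangle=(m_{jj}\|x_j\|^2)^{-1/2}. \tag{2.2}$$
The vector $w_j(n)$ is unaffected by new predictors, and (2.2) ties $u_j(n)$ to it.

We divide time into blocks. For an integer $b$, set
$$P=2^b,\qquad\ell=\log P,\qquad\mathscr B=\{n:P/2<p_n\le P\}.$$
For $j\le P$, let $U_j$ and $W_j$ be the sets of vectors $u_j(n)$ and $w_j(n)$ with $n\in\mathscr B$ and $p_n\ge j$.

**Lemma 2.4.** *Assume* (1.2), *let the design be in $\mathscr D(v,\kappa)$, and fix $a,\xi>0$. Almost surely, for all large $b$,*
$$\#\Big\{j\le P:\max_{u\in U_j}\langle u,\boldsymbol\varepsilon\rangle^2>2\{a+\Gamma(a)+\xi\}\ell\Big\}\le P^{1-a+\xi}.$$

**Proof.** Fix $0<\eta<1/3$. Lemma A.3 provides $\eta$-nets $U_j'\subseteq U_j$ and $W_j'\subseteq W_j$ with
$$\sum_j|U_j'|\le P^{1+\kappa+o(1)},\qquad\max_j|W_j'|\le P^{o(1)}. \tag{2.3}$$
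Define $\theta\in(0,\pi)$ by $\cos\theta=v^{-1/2}-3\eta$. Call $(u,w)\in U_j'\times W_j'$ *admissible* if $\langle u,w\rangle\ge\cos\theta$. By (2.2), for large $b$ each $u_j(n)\in U_j$ is within $\eta$ of the first member of an admissible pair.

Put $\rho=\sqrt{a+\kappa}$. Define $\omega\in[0,\pi/2)$ by $\rho\cos\omega=\sqrt a$, and let $\varphi=(\omega-\theta)_+$. To an admissible pair we attach the vector
$$y=u\quad\text{if }\varphi=0,\qquad y=\frac{u\sin\omega-w\sin\varphi}{\sin\theta}\quad\text{if }\varphi>0.$$
In both cases $\|y\|\le1$. Indeed, if $\varphi>0$, then $\omega=\theta+\varphi$ and
$$\|y\|^2\sin^2\theta\le\sin^2\omega+\sin^2\varphi-2\sin\omega\sin\varphi\cos\theta=\sin^2\theta.$$
If $\varphi>0$ we also have $\sin\omega\cos\varphi-\sin\varphi\cos\omega=\sin\theta$. In either case, therefore, the inequality $|\langle u,\boldsymbol\varepsilon\rangle|>\rho\cos\varphi\sqrt{2\ell}$ implies that
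$$|\langle w,\boldsymbol\varepsilon\rangle|>\sqrt{2a\ell}\qquad\text{or}\qquad|\langle y,\boldsymbol\varepsilon\rangle|>\rho\sqrt{2\ell}. \tag{2.4}$$

Let $C_b$ be the number of pairs $(j,w)$ satisfying the first inequality in (2.4), plus the number of admissible triples $(j,u,w)$ satisfying the second. By (2.3) and Lemma A.4(i), whose events we denote by $\Omega_b$,
$$\mathbb E(C_b1_{\Omega_b})\le P^{1-a+o(1)}+P^{1+\kappa-\rho^2+o(1)}=P^{1-a+o(1)}.$$
Markov's inequality and the Borel–Cantelli lemma show that $C_b\le P^{1-a+\xi}$ for all large $b$, almost surely. By Lemma A.4(ii), eventually at most $C_b$ indices $j$ satisfy
$$\max_{u\in U_j}|\langle u,\boldsymbol\varepsilon\rangle|>(\rho\cos\varphi+9\eta)\sqrt{2\ell}.$$
Finally, $\rho\sin(\omega-\theta)=\sqrt\kappa\cos\theta-\sqrt a\sin\theta$, so that $\rho^2\cos^2\varphi\to a+\Gamma(a)$ as $\eta\to0$. It suffices to take $\eta$ small. □

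**Theorem 2.5.** *Assume* (1.2) *and let the design be in $\mathscr D(v,\kappa)$. Then* (2.1) *holds almost surely with $\gamma_0=\gamma^*$. Consequently, for $q=q_0p^{-\gamma}$ and under $(B_\gamma)$:*

(i) *the Bonferroni method is strongly consistent if $\gamma>\gamma^*$;*

(ii) *the FDR method is strongly consistent if $p_0+1=O(p^s)$ and $\gamma>\gamma^*+s$.*

**Proof.** Fix $\xi>0$, and apply Lemma 2.4 to the finitely many multiples $a$ of $\xi$ in $(0,1+2\xi]$. Given $n\in\mathscr B$ and $i\le p$, put $a_i=\log(P/i)/\ell\in[0,1]$, and choose such a multiple in $(a_i+\xi,a_i+2\xi]$. Then $P^{1-a+\xi}<i$. Hence, almost surely for all large $b$, and simultaneously in $n$ and $i$,
$$S^2T_{(i)}^2\le2\{a+\Gamma(a)+\xi\}\ell\le2\log(P/i)+2\{\Gamma(1+2\xi)+3\xi\}\ell.$$
We have $\ell=\log p+O(1)$, and $S\to1$ by Lemma A.1. Letting $\xi\to0$ along a sequence proves (2.1). Lemma 2.1 gives (i) and (ii). □

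## 3. Least favourable designs

We now show that $\gamma^*$ cannot be lowered, even when the standard errors and leverages have their usual orders of magnitude.

**Theorem 3.1.** *Let $1<v\le\infty$, $0<\kappa\le1$ and $0<\alpha<1/3$. There is a design in $\mathscr D(v,\kappa)$ with*
$$p\asymp n^\alpha,\qquad r=O(p/n),\qquad\|x_j\|^2\asymp1/m_{jj}\asymp n\quad\text{uniformly in }j,$$
*that has the following property. If the errors are normal and $I_0\subseteq\{j:j<p/2\}$ for large $n$, then almost surely*
$$\min_{j\notin I_0}\pi_j\le p^{-1-\gamma^*}(\log p)^{-1/6}\quad\text{for infinitely many }n.$$

**Proof.** Set
$$\tau=\min(v-1,\kappa),\qquad c=\frac{\tau}{1+\tau},\qquad g_k=\frac1{k+1/\tau}.$$
We shall use the identity
$$\frac{(1+\sqrt{\tau\kappa})^2}{1+\tau}=1+\kappa-\frac{(\sqrt\kappa-\sqrt\tau)^2}{1+\tau}=1+\gamma^*. \tag{3.1}$$

*Step 1: the basic matrix.* Let $\mathbf 1$ be a vector of ones and $J=\mathbf 1\mathbf 1^{\mathrm T}$. We construct $(2k-1)\times k$ matrices $D_k$ with
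$$D_k^{\mathrm T}D_k=I-g_kJ=(I+\tau J)^{-1}. \tag{3.2}$$
Start from $D_1=(1+\tau)^{-1/2}$. Given $D_k$, append the row $(g_k-g_{k+1})^{1/2}\mathbf 1^{\mathrm T}$. The resulting matrix $D_k'$ has Gram matrix $I-g_{k+1}J$. Put
$$D_{k+1}=\begin{pmatrix}D_k'&-cD_k'\mathbf 1\\0&(1+\tau)^{-1/2}\end{pmatrix}.$$
Since $c(1-kg_{k+1})=g_{k+1}$, the new column has inner product $-g_{k+1}$ with each old one and squared norm $1-g_{k+1}$. This proves (3.2) by induction.

*Step 2: the design.* We proceed in rounds $b=1,2,\dots$, with
$$P=2^b,\qquad K=2^{\lceil\kappa b\rceil},\qquad R_b=\lceil P^{1/\alpha-1}\rceil.$$
A *cell* is the matrix $\sqrt P\,D_{2K}$ with each row repeated $R_b$ times in succession. Its $k$th column enters the model together with the last copy of row $2k-1$.

In round $b$ we first append $R_b$ rows $\sqrt P\,e_j^{\mathrm T}$ for each column $j$ already in the model. We then append $P/K$ cells, one after another, each on new rows and new columns. All other entries are zero. During round $b\ge2$ we have $2P-2\le p\le4P-2$ and $n\asymp PR_b\asymp P^{1/\alpha}$. The columns added in this round have indices at least $p/2$.

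At every stage, $\boldsymbol X^{\mathrm T}\boldsymbol X$ is block diagonal. Each block is a multiple of some $k\times k$ matrix $I-gJ$, with $g_{k+1}\le g\le g_k$ and $k\le2K$, plus a nonnegative diagonal matrix. The matrix $I-gJ$ has variance inflation factors at most $1+\tau$, and it dominates $(1+2K)^{-1}$ times its own diagonal.

Both properties survive the addition of a nonnegative diagonal matrix. For the first, note that increasing the $j$th diagonal entry increases $\|x_j\|^2$ and $1/m_{jj}$ by the same amount, and increases no $m_{ii}$. The second is immediate. Hence $v_n\le v$ and $1/\lambda_n=O(p^\kappa)$.

Blocks from rounds up to $b-2$ dominate $2^{b-1}R_{b-1}I$. Together with (3.2) for the last two rounds, this gives $m=O(1/n)$. Also $\|x_j\|^2=O(n)$. Since $m_{jj}\|x_j\|^2\ge1$, both orders are exact.

It remains to bound the leverages. Every row has squared norm at most $P$, by (3.2). The rows of cells from rounds up to $b-2$, and all rows proportional to some $e_j^{\mathrm T}$ that were appended at the start of a round, therefore have leverage $O(P/n)$. A row of a cell from round $b-1$ or $b$ has leverage at most $1/R_{b-1}$ once all its copies are present. A partly copied row either vanishes on the current columns, or has leverage at most
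$$(g_k-g_{k+1})(k+\tau k^2)/R_b\le2/R_b.$$
Thus $r=O(p/n)$. Conditions (A1)–(A4) follow because $\alpha<1/3$.

*Step 3: the estimates in one cell.* Let $z^{(k)}$ be $\sqrt{PR_b}\,(\widehat{\boldsymbol\beta}-\boldsymbol\beta)$, restricted to the cell, at the time its $k$th column enters. This is the least squares error for the design $D_k$ with independent standard normal errors $\bar\varepsilon_1,\dots,\bar\varepsilon_{2k-1}$, the normalized sums over repeated rows. Thus $z^{(k)}\sim N(0,I+\tau J)$, and the corresponding value of $\langle u_j,\boldsymbol\varepsilon\rangle$ is $z_j^{(k)}/\sqrt{1+\tau}$.

Let $M_k$ be the average of the coordinates of $z^{(k)}$. We have $g_k-g_{k+1}=g_kg_{k+1}$ and $(I-g_{k+1}J)^{-1}\mathbf 1=(c/g_{k+1})\mathbf 1$. By the usual updating formula, passing from $D_k$ to $D_k'$ adds to every coordinate the same quantity, namely $-ckg_kM_k$ plus a multiple of $\bar\varepsilon_{2k}$. Passing to $D_{k+1}$ creates the coordinate $\sqrt{1+\tau}\,\bar\varepsilon_{2k+1}$, and adds $c$ times this value to every old coordinate.

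Two facts follow. Differences between existing coordinates never change, and
$$M_{k+1}=\rho_kM_k+\text{a linear combination of }\bar\varepsilon_{2k},\bar\varepsilon_{2k+1}. \tag{3.3}$$
Here $\rho_k=k(1-ckg_k)/(k+1)$ lies between $0$ and $\bar\rho=1-c^2<1$, because $c\le kg_k<1$. Also $\operatorname{Var}M_k=\tau+1/k$.

The vector $(z_j^{(K)}-M_K)_{j\le K}$ is independent of $M_K$, and hence of $(M_k)_{k\ge K}$. Add to each of its coordinates one auxiliary $N(0,1/K)$ variable $\bar Z$, independent of everything else. This yields independent standard normal variables $Z_1,\dots,Z_K$, which are independent of $(M_k)_{k\ge K}$. Moreover,
$$z_j^{(k)}=Z_j+M_k+E_k-\bar Z,\qquad j\le K\le k\le2K. \tag{3.4}$$
Here $E_k$ is the average of the first $K$ coordinates of $z^{(k)}$ minus $M_k$. It is centred normal with variance $1/K-1/k$.

*Step 4: a large statistic.* Let $\ell=\log P$ and $d=\lceil\ell^{1/8}\rceil$. For $k=K+d,K+2d,\dots$ up to $2K$, iteration of (3.3) gives
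$$M_k=\rho_k'M_{k-d}+s_kZ_k',\qquad0\le\rho_k'\le\bar\rho^{\,d},\qquad s_k^2\ge\tau-2\bar\rho^{\,2d},$$
with $s_k>0$ and independent standard normal variables $Z_k'$. Set
$$x=(2\ell-\tfrac12\log\ell)^{1/2},\qquad y=(2\kappa\ell)^{1/2}.$$
Round $b$ contains $P$ variables $Z_j$ in all. Let $\mathscr E_b$ be the event that the largest of them exceeds $x$ and that, in the cell containing it, some $Z_k'$ exceeds $y$. By independence and the normal tail estimate, there is a constant $c'>0$ such that, for large $b$,
$$\mathbb P(\mathscr E_b)\ge\tfrac14\min\{1,P(1-\Phi(x))\}\min\{1,\lfloor K/d\rfloor(1-\Phi(y))\}\ge c'\ell^{-1/4}\ell^{-5/8}.$$
These probabilities have a divergent sum, and the rounds are independent. So infinitely many $\mathscr E_b$ occur, almost surely.

By a union bound and the Borel–Cantelli lemma, eventually all cells of round $b$ satisfy $|M_k|\le\ell$ and $|E_k|,|\bar Z|\le\ell/\sqrt K$ for $K\le k\le2K$. On $\mathscr E_b$, (3.4) then provides $j$ and $k$ with
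$$z_j^{(k)}\ge x+\sqrt\tau\,y-o(1/\ell).$$
This variable lies outside $I_0$. By Lemma A.1 and (3.1), its $t$-statistic satisfies
$$t_j^2\ge2(1+\gamma^*)\ell-\frac{1+\sqrt{\tau\kappa}}{2(1+\tau)}\log\ell-o(1)\ge2(1+\gamma^*)\ell-\tfrac58\log\ell-o(1),$$
where we used $1+\sqrt\tau\le\frac54(1+\tau)$. Therefore $\pi_j=O(P^{-1-\gamma^*}\ell^{-3/16})$. Since $p\asymp P$ and $3/16>1/6$, the theorem follows. □

We say that a method *succeeds on* $\mathscr D(v,\kappa)$ if it is strongly consistent for every design in this class, all errors satisfying (1.2) and all coefficients satisfying $(B_\gamma)$.

**Corollary 3.2.** *Let $1<v\le\infty$, $0<\kappa\le1$ and $q=q_0p^{-\gamma}$ with $q_0,\gamma>0$.*

(i) *The Bonferroni method succeeds on $\mathscr D(v,\kappa)$ if and only if $\gamma>\gamma^*$.*

(ii) *Restrict the coefficients by $p_0\le p^s$, where $0\le s<1$. The FDR method succeeds if $\gamma>\gamma^*+s$, and does not succeed if $\gamma<\gamma^*+s$.*

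**Proof.** Sufficiency is Theorem 2.5. For necessity we use the design of Theorem 3.1 with normal errors. In (i), take $\boldsymbol\beta=0$.

In (ii), take $\beta_j=1$ for $j\le p^s$ and $\beta_j=0$ otherwise. Since $m\asymp1/n$, condition $(B_\gamma)$ holds, and by Theorem 2.5 the $p$-values in $I_0$ are eventually below $\bar q/p$. If $\gamma<\gamma^*+s$, then infinitely often a further $p$-value is below $(p_0+1)\bar q/p$. More than $p_0$ variables are then selected. □

**Remark 3.3.** Take $v=2$, $\kappa=1$ and $\boldsymbol\beta=0$ in Theorem 3.1. The Bonferroni method fails infinitely often for every level $q=q_0/p$. Both methods fail infinitely often for $q=(\log p)^{7/8}/p$. These levels satisfy the requirements $q\ge e^{-n}$ and $pq/\log p\to0$ of BWA. Their assumptions therefore do not imply strong consistency for either method. We leave open the boundary case $\gamma=\gamma^*+s$ of Corollary 3.2(ii).

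Theorems 2.5 and 3.1 also show that the largest possible almost sure value of $\limsup_n\max_{j\notin I_0}t_j^2/\log p$ over $\mathscr D(\infty,1)$ is 4. The excess over 2 is a cost of testing within the full model. For a penalized search over submodels, the usual constant 2 of Foster and George (1994) still marks a sufficient penalty against overfitting.

**Proposition 3.4.** *Assume* (A1)–(A4), *normal errors and a fixed $\boldsymbol\beta$ with finite support, and let $C>2$. Almost surely, for all large $n$, the criterion $\mathrm{RSS}(I)+CS^2|I|\log p$ is larger at every $I\supsetneq I_0$ than at $I_0$.*

**Proof.** Let $|I|=d=p_0+k$ with $k\ge1$. Let $\boldsymbol X_I$ be the corresponding submatrix at stage $n$, and put $V_n=\boldsymbol X_I^{\mathrm T}\boldsymbol X_I$ and $s_n=\boldsymbol X_I^{\mathrm T}(\varepsilon_1,\dots,\varepsilon_n)^{\mathrm T}$. Then
$$\mathrm{RSS}(I_0)-\mathrm{RSS}(I)\le s_n^{\mathrm T}V_n^{-1}s_n.$$
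Consider the stages $n\in\mathscr B$ at which all variables of $I$ are present. Hadamard's inequality, applied to $V_n$ and to $V_n^{-1}$, gives $0\le\log\det V_n\le dL$, with $L=P^{o(1)}$ as in the Appendix. Split these stages into at most $1+dL/\eta$ intervals on which $\log\det V_n$ varies by at most $\eta$. If $V$ is the last matrix of an interval, then $V_n^{-1}\preceq e^\eta V^{-1}$ throughout that interval.

Choose $C'\in(2,C)$, $t\in(0,1)$ and $\eta>0$ so that $te^{-\eta}C'/2=1+\xi$ with $\xi>0$. Doob's inequality for the submartingale $\exp(ts_n^{\mathrm T}V^{-1}s_n/2)$ shows that, on one interval,
$$\mathbb P\{\max_ns_n^{\mathrm T}V_n^{-1}s_n>C'k\ell\}\le(1-t)^{-d/2}P^{-(1+\xi)k}.$$
Summing over the intervals, over the at most $P^k$ sets $I$ and over $k\ge1$ gives $P^{-\xi+o(1)}$. The Borel–Cantelli lemma and Lemma A.1 complete the proof. □

## Appendix A

Throughout, $\sigma=1$, (1.2) holds and the design is in $\mathscr D(v,\kappa)$.

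**Lemma A.1.** *Almost surely, $S^2=1+O(n^{-1/5})$.*

**Proof.** We have $(n-p)S^2=\sum_{i\le n}\varepsilon_i^2-Q_n$, where $Q_n=\sum_{i,l\le n}h_{il}\varepsilon_i\varepsilon_l$. The first sum is $n+O(n^{4/5})$ almost surely, by the law of the iterated logarithm. The form $Q_n$ has mean $p$ and variance $O(\operatorname{tr}H^2)=O(p)$. By (A1) and Chebyshev's inequality, $\mathbb P(|Q_n-p|>n^{4/5})=O(n^{-11/10})$, which is summable. □

For $j\le k\le p_n$, let $m_j(n,k)$ and $u_j(n,k)$ be the analogues of $m_{jj}$ and $u_j(n)$ for the fit that uses $n$ rows and the first $k$ columns. Define
$$L=\max\log\|x_j\|^2,\qquad\Lambda=\min\{\max\lambda_n^{-1},\,PL\},$$
where the maxima are over the stages with $P/2\le p_n\le P$ and over $j\le p_n$. We always take $b$ large. Then $1\le L=P^{o(1)}$ and $\Lambda\le P^{\kappa+o(1)}$. At these stages,
$$e^{-L}\le\|x_j\|^{-2}\le m_j(n,k)\le m_{jj}\le1. \tag{A.1}$$

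**Lemma A.2.** *The quantity $m_j(n,k)$ is nonincreasing in $n$ and nondecreasing in $k$. If two fits have the same $n$ or the same $k$, then their values $u_j,m_j$ and $u_j',m_j'$ satisfy*
$$\|u_j-u_j'\|^2\le|\log m_j-\log m_j'|. \tag{A.2}$$
*If $k<k'\le p_n$ and $P/2\le p_n\le P$, then*
$$\sum_{j\le k}\log\frac{m_j(n,k')}{m_j(n,k)}\le(k'-k)\Lambda. \tag{A.3}$$

**Proof.** The vector $\sqrt{m_j(n,k)}\,u_j(n,k)$ is the shortest vector supported on the first $n$ coordinates whose inner product with $x_l$ is $1\{l=j\}$ for all $l\le k$. These constraints define an affine set that increases with $n$ and decreases with $k$. This gives the monotonicity. If $m_j'\le m_j$ corresponds to the larger set, it also gives $\langle u_j,u_j'\rangle=(m_j'/m_j)^{1/2}$. Now (A.2) follows from $2(1-e^{-x/2})\le x$.

Let $G_k$ be the Gram matrix of the first $k$ normalized columns at stage $n$. By block inversion, the leading $k\times k$ block of $G_{k'}^{-1}$ exceeds $G_k^{-1}$ by a positive semidefinite matrix of rank at most $k'-k$ and norm at most $1/\lambda_n$. The trace of this matrix is at most $(k'-k)/\lambda_n$. Its diagonal entries are the increments of the variance inflation factors. These factors are at least one, so the increments of their logarithms are no larger. The sum in (A.3) is also at most $PL$, by (A.1). □

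The changes caused by rows and by columns need not be orthogonal to each other, so (A.2) cannot simply be added along the sequence of fits. We use a dyadic decomposition of the Rademacher–Menshov type instead.

**Lemma A.3.** *Let $Q=P(L+\Lambda)\le P^{1+\kappa+o(1)}$. For every $0<\eta\le1$ there are $\eta$-nets $U_j'\subseteq U_j$ and $W_j'\subseteq W_j$ with*
$$\sum_{j\le P}|U_j'|\le20b^3Q/\eta^2,\qquad|W_j'|\le2L/\eta^2.$$

**Proof.** The inner product of two vectors in $W_j$ is the ratio of the smaller to the larger value of $\|x_j\|$. Their squared distance is thus at most the change in $\log\|x_j\|^2\in[0,L]$. Dividing this range into bins of length $\eta^2$ gives $W_j'$.

Let $n_k$ be the last stage with $p_n=k$. For $j\le k$ and $P/2\le k\le P$, write $u_j[k]=u_j(n_k,k)$ and $\mu_j[k]=\log m_j(n_k,k)$. For $k<k'$, compare both $u_j[k]$ and $u_j[k']$ with $u_j(n_{k'},k)$. By (A.2),
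$$\|u_j[k]-u_j[k']\|^2\le2(\mu_j[k]-\mu_j[k'])+4\log\frac{m_j(n_{k'},k')}{m_j(n_{k'},k)}.$$
Sum this over all dyadic intervals $[k,k']\subseteq[P/2,P]$ of one given length, and over $j\le k$. The first term telescopes for each $j$, and (A.3) applies to the second. The total is at most $2PL+2P\Lambda=2Q$.

Call such an interval *long for $j$* if $\|u_j[k]-u_j[k']\|>\eta/b$. There are $b$ possible lengths, so there are at most $2b^3Q/\eta^2$ pairs consisting of an index $j$ and an interval long for $j$. Every $k\in(P/2,P]$ is joined to $P$ by at most $b$ consecutive dyadic intervals. Hence $u_j[k]$ is within $\eta$ of $u_j[P]$ if none of them is long. Otherwise it is within $\eta$ of $u_j[k_0]$, where $k_0$ is the left endpoint of the first long one.

Next consider the stages $n_{k-1}<n\le n_k$, during which $p_n=k$. Over these stages $\log m_j(n,k)$ decreases to $\mu_j[k]$, by a total amount $d_{jk}$, say. We have $d_{kk}\le L$, and for $j<k$,
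$$d_{jk}\le\mu_j[k-1]-\mu_j[k]+\log\frac{m_j(n_{k-1}+1,k)}{m_j(n_{k-1}+1,k-1)}.$$
By (A.1) and (A.3), $\sum_{P/2<k\le P}\sum_{j\le k}d_{jk}\le2Q$. Bin these stages according to $\lfloor\{\log m_j(n,k)-\mu_j[k]\}/\eta^2\rfloor$. By (A.2), the vectors in bin zero are within $\eta$ of $u_j[k]$. There are at most $d_{jk}/\eta^2$ other bins, each of diameter at most $\eta$, and we take one vector from each nonempty one.

We have obtained $2\eta$-nets of total size at most $P+2(b^3+1)Q/\eta^2$. Replacing $\eta$ by $\eta/2$ proves the lemma. □

Let $F=\bigcup_j(U_j\cup W_j)$. The last lemma shows that (1.2) and (A3) suffice for normal tail exponents throughout a block. Its proof combines classical chaining with truncation.

**Lemma A.4.** (i) *There are events $\Omega_b$ with $\sum_b\mathbb P(\Omega_b^c)<\infty$ such that, for fixed $C,x>0$,*
$$\mathbb P\big(\{|\langle y,\boldsymbol\varepsilon\rangle|>x\sqrt{2\ell}\}\cap\Omega_b\big)\le P^{-x^2+o(1)},$$
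*uniformly over $y=c_1f+c_2f'$ with $f,f'\in F$, $|c_1|+|c_2|\le C$ and $\|y\|\le1$.*

(ii) *Fix $\eta>0$. Almost surely, for all large $b$, we have $|\langle f-f',\boldsymbol\varepsilon\rangle|\le9\eta\sqrt{2\ell}$ whenever $f,f'\in F$ and $\|f-f'\|\le\eta$.*

**Proof.** By Lemma A.3, there are $2^{-d}$-nets $F_d\subseteq F$, $d\ge0$, with $|F_d|\le N4^d$ and $N\le P^{2+o(1)}$. Since $F$ is finite, we may take $F_d=F$ for large $d$. Link each point of $F_{d+1}$ to a nearest point of $F_d$. There are at most $N4^{d+1}$ links at level $d$, each of Euclidean length at most $2^{-d}$.

Let $f_i^*=\max_{f\in F}|f_i|$ and $t=2+\delta/2$. The $t$-norm of a sequence is at most its Euclidean norm. Writing each $f$ as a point of $F_0$ plus a sum of links therefore gives
$$\Big\{\sum_i(f_i^*)^t\Big\}^{1/t}\le N^{1/t}+\sum_{d\ge0}(N4^{d+1})^{1/t}2^{-d}=O(N^{1/t}).$$
Each $f\in F$ is a unit vector in the span of $\boldsymbol X$ at some stage in $\mathscr B$, so $|f_i|\le\sqrt{r}\le2/P$ by (A3). Consequently,
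$$\sum_i(f_i^*)^{4+\delta}\le(2/P)^{2+\delta/2}\,O(N)\le P^{-\delta/2+o(1)}. \tag{A.4}$$

Put $\varepsilon_i'=\varepsilon_i1\{f_i^*|\varepsilon_i|\le1/b\}$, and let $\Omega_b$ be the event that $\varepsilon_i'=\varepsilon_i$ for all $i$. By (1.2) and (A.4), both $\mathbb P(\Omega_b^c)$ and $\sum_if_i^*|\mathbb E\varepsilon_i'|$ are at most $P^{-\delta/2+o(1)}$. The independent summands $y_i(\varepsilon_i'-\mathbb E\varepsilon_i')$ are bounded by $2C/b$ and have total variance at most one. Bernstein's inequality bounds the probability that their sum exceeds $z$ in absolute value by
$$2\exp\Big\{-\frac{z^2}{2+4Cz/(3b)}\Big\}.$$
Taking $z=x\sqrt{2\ell}-o(1)=O(\sqrt b)$ proves (i).

For (ii), let $\bar f\in F_{2b}$ be the point reached from $f$ by following the links, so that $\|f-\bar f\|\le2P^{-2}$. Since $\mathbb E\langle y,\boldsymbol\varepsilon\rangle^4=O(\|y\|^4)$ uniformly in $y$,
$$\Big\{\mathbb E\max_{f\in F}\langle f-\bar f,\boldsymbol\varepsilon\rangle^4\Big\}^{1/4}=O\Big(\sum_{d\ge2b}(N4^{d+1})^{1/4}2^{-d}\Big)\le P^{-1/2+o(1)}.$$
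Thus the maximum is eventually at most one, almost surely.

The net $F_{2b}$ has at most $P^7$ points. Apply (i) with $x=4$ to $(\bar f-\bar f')/(2\eta)$, for every pair of its points at distance at most $2\eta$. The union bound is $P^{14-16+o(1)}$, which is summable. Eventually, therefore, $\|f-f'\|\le\eta$ implies
$$|\langle f-f',\boldsymbol\varepsilon\rangle|\le8\eta\sqrt{2\ell}+2\le9\eta\sqrt{2\ell}.\qquad\square$$
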